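\documentclass[11pt]{article}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\numberwithin{equation}{section}

\providecommand{\keywords}[1]{\textbf{\textit{Keywords---}} #1}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\cO}{\mathcal O}
\newcommand{\cU}{\mathcal U}
\newcommand{\tL}{\widetilde L}
\DeclareMathOperator{\spn}{span}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\title{\textbf{Pure Prolongation Is Optimal for the Martin--Murray--Rouchon System: Lower Bounds for Flat Outputs and Linearizing Feedback}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

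\maketitle

\begin{abstract}
Martin, Murray and Rouchon conjectured that the flat system $x_1^{(\alpha_1)}=u_1$, $x_2^{(\alpha_2)}=u_2$, $\dot x_3=u_1u_2$ has no flat output whose order in the inputs is less than $\min(\alpha_1,\alpha_2)-1$. We prove this conjecture for all $\alpha_1,\alpha_2$ and all smooth local flat outputs. We also prove that every regular dynamic feedback linearizing this system, endogenous or not, has dimension at least $2\min(\alpha_1,\alpha_2)$. At generic points, one pure prolongation attains both bounds. These results follow from two general estimates for systems that are not affine in the inputs, whose assumptions are checked by Lie brackets and linear algebra. The first one bounds the dimension of the feedback, for any number of inputs, in terms of the rank of a Hessian. The second one bounds the order of the flat outputs, for two inputs, when this Hessian is invertible and an invariance condition holds.
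\end{abstract}

\keywords{differential flatness; order of flat outputs; pure prolongation; dynamic feedback linearization; Lie brackets; lower bounds.}

\section{Introduction}

The trajectories of a differentially flat system $\dot x=f(x,u)$ are parameterized by a flat output $y=Y(x,u,\dot u,\ldots,u^{(r)})$, and the system can be linearized by dynamic feedback \cite{FLMR95,FLMR99}. Two integers measure the cost of doing so: the \emph{order} $r$ of the flat output and the \emph{dimension} of the feedback. One flat output gives an upper bound for both. Lower bounds are harder to obtain, since they are statements about all the flat outputs of the system.

The reference example for this question is due to Martin, Murray and Rouchon \cite{MMR}. It consists of two chains of integrators coupled by the product of their inputs:
\begin{equation}\label{mmr:eq}
x_1^{(\alpha_1)}=u_1,\qquad x_2^{(\alpha_2)}=u_2,\qquad \dot x_3=u_1u_2 .
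\end{equation}
It admits the flat output
\begin{equation}\label{mmr-out:eq}
y_1=x_2,\qquad y_2=x_3+\sum_{i=1}^{\alpha_1}(-1)^i\,x_1^{(\alpha_1-i)}u_2^{(i-1)},
\end{equation}
and another one is obtained by exchanging the chains. The better of the two has order $\min(\alpha_1,\alpha_2)-1$, and these authors conjectured that no flat output has a smaller order. Gst\"ottner, Kolar and Sch\"oberl \cite{GKS22} record the conjecture as unproved. They exhibit a different flat system, with three states, that has no flat output of order $0$, and they expect examples to exist for the higher orders. Their proof uses the fact that a two-input system with a flat output of order $0$ is linearized by prolonging one suitably transformed input \cite{GKS20}. As for the dimension, linearizability by a one-fold prolongation is characterized in \cite{NR}, and by an endogenous feedback of dimension two, for two inputs, in \cite{GKS21}.

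More is known if one only allows \emph{pure prolongations}, that is, integrators placed in front of the original inputs \cite{CLM,ST,FF}. L\'evine \cite{L} characterizes the systems that can be linearized in this way by involutivity and invariance conditions on two filtrations of distributions. For \eqref{mmr:eq} with $(\alpha_1,\alpha_2)=(3,2)$, he finds that four integrators are needed and that the resulting flat output has order $1$, which he relates to the conjecture \cite[Section 5.1 and Remark 5.2]{L}. That computation concerns the flat outputs produced by pure prolongation. Since some flat systems cannot be linearized by any pure prolongation \cite[Section 5.4]{L}, it leaves open whether another feedback could do better. We show that none can, for any $\alpha_1$ and $\alpha_2$.

Our results are the following.
\begin{itemize}
\item[1.] \textbf{Theorem~\ref{mmr:thm} proves the conjecture.} Every smooth local flat output of \eqref{mmr:eq} has order at least $\min(\alpha_1,\alpha_2)-1$. Moreover, every regular linearizing feedback has dimension at least $2\min(\alpha_1,\alpha_2)$. At generic points a pure prolongation attains both bounds and, if $\min(\alpha_1,\alpha_2)\geq 2$, every feedback of least dimension is a pure prolongation up to a change of coordinates and a static feedback.
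\item[2.] \textbf{Theorem~\ref{dim:thm} bounds the dimension}, for any number of inputs. If a combination $\omega$ of the $\dd x_h$ annihilates the first $k$ iterated brackets of the input directions with the Cartan field, and if $\omega\cdot\partial^2f/\partial u^2$ has rank $\varrho$, then every regular linearizing feedback, endogenous or not, has dimension at least $k\varrho$. The bound is attained for every $k$ and every even $\varrho$.
\item[3.] \textbf{Theorem~\ref{order:thm} bounds the order}, for two inputs and $n$ states. If $\varrho=2$, $k\geq2$, and the second derivatives of $f$ satisfy an invariance condition indexed by an integer $p\leq k$, then every flat output has order at least $\min(k-1,\frac n2-1-p)$. This applies to \eqref{mmr:eq} with $u_1u_2$ replaced by any function of the state and the inputs whose Hessian in $u$ is invertible (Corollary~\ref{coupling:cor}).
\end{itemize}

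The idea is that an arbitrary linearization becomes a pure prolongation once the differentials of the inputs are changed by a matrix of formal series in $(\dd/\dd t)^{-1}$. Bracket conditions similar to those of \cite{L} then hold for vector fields that we do not know explicitly, and the Jacobi identity gives enough information about them.

We use several known tools. The module of differentials and its filtration come from \cite{F,ABMP}. Comparing two systems of inputs by elementary divisors is a form of the structure at infinity \cite{DGM}. The first step of each estimate is the ruled manifold criterion of Rouchon and Sluis \cite{R,S}. Following a two-input flat output one prolongation at a time is the point of view of \cite{GKS20,NRL}.

Section~\ref{recall:sec} fixes the definitions. Section~\ref{formal:sec} introduces formal inputs and their vector fields. The two estimates are proven in Section~\ref{bounds:sec}, and Section~\ref{ex:sec} applies them to \eqref{mmr:eq} and to related systems.

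\section{Recalls on Flatness and Dynamic Feedback}\label{recall:sec}

\subsection{Recalls on Flat Outputs}

We consider a $C^\infty$ system
\begin{equation}\label{sys:eq}
\dot x=f(x,u),\qquad x\in\R^n,\quad u\in\R^m,
\end{equation}
and we work locally on its infinite jet space, with coordinates $(x,\ol u)=(x,u,\dot u,\ldots)$. Each smooth function depends on finitely many coordinates. The Cartan field is
$$D=f\frac{\partial}{\partial x}+\sum_{\nu\geq0}\sum_{l=1}^m u_l^{(\nu+1)}\frac{\partial}{\partial u_l^{(\nu)}} .$$
It acts on functions and forms by Lie derivation. For a vector field $X$ we set $\delta X=[X,D]$. The operator $\delta$ is a derivation of the Lie bracket and, for a 1-form $\eta$,
\begin{align}
(D\eta)(X)&=D\big(\eta(X)\big)+\eta(\delta X),\label{leib1:eq}\\
\dd(D\eta)(X,Y)&=D\big(\dd\eta(X,Y)\big)+\dd\eta(\delta X,Y)+\dd\eta(X,\delta Y).\label{leib2:eq}
\end{align}
We also recall that
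\begin{equation}\label{cartan:eq}
\eta([X,Y])=-\dd\eta(X,Y)\qquad\text{if }\ \eta(X)=\eta(Y)=0 .
\end{equation}

\begin{defn}
A \emph{flat output} near a point is a smooth map $y=(y_1,\ldots,y_m)$ such that $(x,\ol u)\mapsto(y,Dy,D^2y,\ldots)$ has a smooth local inverse. Its \emph{order} is the least $r\geq0$ such that $y$ depends only on $x,u,\ldots,u^{(r)}$.
\end{defn}

\subsection{Recalls on Linearizing Feedback}

A dynamic feedback of \emph{dimension} $q$ is given by
\begin{equation}\label{feed:eq}
\dot z=\varphi(x,z,v),\qquad u=\psi(x,z,v),\qquad z\in\R^q,\quad v\in\R^m .
\end{equation}
It maps the jet space of the closed-loop system to the one of \eqref{sys:eq}. It is \emph{regular} if every finite set of the forms $\dd u_l^{(\nu)}$ is linearly independent on a dense open subset of the former space. It is \emph{linearizing} if the closed-loop system is locally equivalent, by diffeomorphism and invertible static feedback, to
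\begin{equation}\label{brun:eq}
y_l^{(r_l)}=w_l,\quad l=1,\ldots,m,\qquad r_1+\cdots+r_m=n+q .
\end{equation}
We do not require it to be endogenous, that is, $z$ need not be a function of $(x,\ol u)$.

The \emph{pure prolongation} of order $\mathbf j=(j_1,\ldots,j_m)$ is the regular feedback $u_l^{(j_l)}=v_l$, $l=1,\ldots,m$. Its dimension is $|\mathbf j|=j_1+\cdots+j_m$.

\subsection{Vertical Distributions and Hessians}

As in \cite{L}, a vector field is \emph{vertical} if it is a combination of the $\partial/\partial x_h$. We set $V_0=\{0\}$ and
$$V_k=\spn\Big\{\delta^i\frac{\partial}{\partial u_l}\ \Big|\ 1\leq i\leq k,\ 1\leq l\leq m\Big\}.$$
These distributions are vertical, and $V_1$ is spanned by the columns of $f_u=\partial f/\partial u$.

\begin{defn}
Let $k\geq1$. A form $\omega=\sum_h\omega_h(x,\ol u)\,\dd x_h$ has \emph{depth} $k$ if it annihilates $V_k$. Its \emph{Hessian} is the symmetric $m\times m$ matrix
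$$H_\omega=\sum_{h=1}^n\omega_h\frac{\partial^2f_h}{\partial u^2}.$$
For vector fields $X,Y$ we write $H_\omega(X,Y)=X(u)^{\mathsf T}H_\omega\,Y(u)$.
\end{defn}

\section{Formal Inputs and Their Vector Fields}\label{formal:sec}

This section covers two situations at once. In the first one, \eqref{sys:eq} has a flat output $y$ and we work on its jet space. In the second one, we work on the jet space of the closed-loop system of a regular linearizing feedback, and $y$ is given by \eqref{brun:eq}. In both cases $Dx=f(x,u)$, and the $y_l^{(\nu)}$ are local coordinates.

\subsection{A Field of Coefficients}\label{field:subsec}

The following device replaces repeated restrictions to generic points. Call \emph{cylinder} an open set defined by a condition on finitely many coordinates. Fix any nonempty cylinder in our domain. By Zorn's lemma, there is a maximal family $\mathfrak F$ of nonempty subcylinders that is closed under finite intersections. By maximality, a subcylinder that meets every member of $\mathfrak F$ belongs to $\mathfrak F$.

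Let $K$ be the ring of smooth functions defined on some member of $\mathfrak F$, two functions being identified if they agree on some member. For such a function $c$, the cylinder $\{c\neq0\}$ and the interior of $\{c=0\}$ have a union that is dense in the domain of $c$. One of them therefore meets every member of $\mathfrak F$, and so belongs to $\mathfrak F$. Hence $K$ is a field, of characteristic zero. The rank of a matrix over $K$ is its pointwise rank on some member of $\mathfrak F$. Thus pointwise assumptions of linear algebra pass to $K$, and finitely many relations proven over $K$ hold on a nonempty open set.

Let $M$ be the $K$-vector space spanned by the differentials of the coordinates. From now on, vector fields are the $K$-linear forms on $M$, that is, possibly infinite combinations of the coordinate fields. They act on $K$ as derivations, and \eqref{leib1:eq}--\eqref{cartan:eq} remain valid.

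The space $M$ is a free left module over the ring of differential operators $K[D]$, with basis $\dd y_1,\ldots,\dd y_m$. In particular,
\begin{equation}\label{notorsion:eq}
\text{a finite-dimensional subspace of $M$ that is stable under $D$ is zero.}
\end{equation}

\subsection{Formal Inputs}

Let $K((D^{-1}))$ be the skew field of formal series $P=\sum_{i\leq N}c_iD^i$, with the rule $Dc=cD+\dot c$. The degree of $P$ is the largest $i$ such that $c_i\neq0$. The series of degree at most $0$ form a ring $\cO$, whose units are the series of degree $0$, and $D^i\cO=\cO D^i$. We embed $M$ in
$$\widehat M=\bigoplus_{l=1}^mK((D^{-1}))\,\dd y_l .$$
The forms $\dd u_1,\ldots,\dd u_m$ are independent over $K[D]$. Since $K[D]$ has a skew field of fractions contained in $K((D^{-1}))$, they are another basis of $\widehat M$. We set
$$L=\cO\,\dd u_1+\cdots+\cO\,\dd u_m,\qquad \deg\eta=\min\{i\in\Z\mid\eta\in D^iL\}\quad(\eta\neq0).$$
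The identity $(D-f_x)\,\dd x=f_u\,\dd u$ gives
\begin{equation}\label{dx:eq}
\dd x\equiv f_u\,D^{-1}\dd u \pmod{D^{-2}L}.
\end{equation}
So the differential of a function of $x,u,\ldots,u^{(r)}$ has degree at most $r$.

For $k\geq0$, let $F_k=\spn_K\{\dd x\}\cap D^{-k-1}L$. If $\eta=\sum_h\eta_h\,\dd x_h\in F_k$ with $k\geq1$, then \eqref{dx:eq} gives $\sum_h\eta_h\,\partial f_h/\partial u=0$, hence $D\eta\in F_{k-1}$. A form $\omega$ of depth $k$ belongs to $F_k$. Indeed, by \eqref{leib1:eq} applied on the jet space of \eqref{sys:eq}, $D^i\omega$ is a combination of the $\dd x_h$ annihilating $V_{k-i}$ for $i\leq k$, so that $D^k\omega\in D^{-1}L$.

\begin{defn}
A \emph{formal input} is a basis $e_1,\ldots,e_m$ of the $\cO$-module $L$. Its vector fields $\xi^l_i$, for $1\leq l\leq m$ and $i\in\Z$, are defined by the expansion
\begin{equation}\label{expand:eq}
\eta=\sum_{l=1}^m\sum_{i\in\Z}\eta(\xi^l_i)\,D^{-i}e_l,\qquad\eta\in M .
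\end{equation}
\end{defn}

Applying $D$ to \eqref{expand:eq} and comparing with \eqref{leib1:eq}, we get
\begin{equation}\label{shift:eq}
\delta\xi^l_i=\xi^l_{i+1}.
\end{equation}
The fields $\xi^l_i$ with $i\leq k$ annihilate $F_k$. The matrix $\big(\xi^l_0(u_h)\big)$ is invertible, because it relates two bases of $L/D^{-1}L$.

\begin{rem}\label{standard:rem}
On the jet space of \eqref{sys:eq}, the formal input $e_l=\dd u_l$ gives $\xi^l_{-\nu}=\partial/\partial u_l^{(\nu)}$ and $\xi^l_\nu=\delta^\nu(\partial/\partial u_l)$ for $\nu\geq0$. These fields generate the purely prolonged distributions of \cite{L}, lifted to the infinite jet space.
\end{rem}

\subsection{A Bracket Formula}

The first part of the next lemma plays, for an arbitrary formal input, the role of the commutation relations of \cite[Lemma 3.1]{L}. The second part identifies the first term that may fail to vanish.

\begin{lem}\label{hess:lem}
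Let $\eta\in F_k$, $k\geq0$, and $i,j\leq k$. For every formal input,
$$\dd\eta(\xi^h_i,\xi^l_j)=\begin{cases}0&\text{if }i+j\leq0,\\ (-1)^jH_\eta(\xi^h_0,\xi^l_0)&\text{if }i+j=1.\end{cases}$$
\end{lem}

\begin{proof}
Write $X_i=\xi^h_i$ and $Y_j=\xi^l_j$. By antisymmetry we may assume $i\leq j$. If $j\leq0$, both fields annihilate $\dd x$, and $\dd\eta(X_i,Y_j)=0$. If $j\geq1$, then $D\eta\in F_{k-1}$, and \eqref{leib2:eq} gives
$$\dd\eta(X_i,Y_j)=\dd(D\eta)(X_i,Y_{j-1})-D\big(\dd\eta(X_i,Y_{j-1})\big)-\dd\eta(X_{i+1},Y_{j-1}).$$
When $i+j\leq0$, all the indices on the right are at most $j-1$. The first assertion follows by induction on $j$, for all $k$ simultaneously.

When $i+j=1$, the first two terms on the right vanish. So it suffices to treat $(i,j)=(0,1)$. By \eqref{leib1:eq} we have $Y_1(x)=f_uY_0(u)$, while $X_0(x)=0$. View the coefficients of $\eta$ as a row vector $c$. Applying $X_0$ to the identity $cf_u=0$ yields
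$$\dd\eta(X_0,Y_1)=X_0(c)\,f_u\,Y_0(u)=-c\,X_0(f_u)\,Y_0(u)=-H_\eta(X_0,Y_0).\qedhere$$
\end{proof}

\section{Lower Bounds}\label{bounds:sec}

\subsection{The Dimension of a Linearizing Feedback}

\begin{thm}\label{dim:thm}
Assume that, on an open subset $\cU$ of its jet space, system \eqref{sys:eq} has a form $\omega$ of depth $k\geq1$ whose Hessian has rank at least $\varrho$ everywhere. Then every regular linearizing feedback whose domain is mapped into $\cU$ has dimension $q\geq k\varrho$.
\end{thm}

\begin{proof}
We work on the jet space of the closed-loop system. Let $\tL=\sum_l\cO\,\dd v_l$. By \eqref{dx:eq} applied to the closed-loop system,
\begin{equation}\label{state:eq}
M\cap D^{-1}\tL=\spn\{\dd x,\dd z\},\qquad M\cap\tL=\spn\{\dd x,\dd z,\dd v\}.
\end{equation}
In particular $L\subset\tL$. The same reasoning shows that an invertible static feedback does not change $\tL$. Hence, with the notation of \eqref{brun:eq},
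\begin{equation}\label{Ltilde:eq}
\tL=\sum_l\cO D^{r_l}\dd y_l .
\end{equation}

The matrix expressing $\dd u$ in terms of $\dd v$ has entries in $\cO$. Invertible row and column operations over $\cO$, with an entry of highest degree as pivot at each step, reduce it to $\mathrm{diag}(D^{-j_1},\ldots,D^{-j_m})$ with $j_l\geq0$. Thus there is a formal input $e_1,\ldots,e_m$ such that
$$\tL=\sum_l\cO D^{j_l}e_l .$$

We first compare $|\mathbf j|$ with $q$. Every element of $\widehat M$ is congruent modulo $D^{-1}L$ to a finite combination of the $\dd u_l^{(\nu)}$, which lies in $M$. So the natural map
\begin{equation}\label{onto:eq}
\spn\{\dd x,\dd z\}=M\cap D^{-1}\tL\longrightarrow D^{-1}\tL/D^{-1}L
\end{equation}
is onto. Its target has dimension $|\mathbf j|$ and its kernel contains the $\dd x_h$. Hence $|\mathbf j|\leq q$.

Next, $\omega$ lies in $M\cap D^{-k-1}\tL$. By \eqref{Ltilde:eq}, this space is spanned by some of the exact forms $\dd y_l^{(\nu)}$. It is annihilated by $\xi^l_i$ whenever $i\leq k-j_l$. Therefore
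$$\dd\omega(\xi^h_i,\xi^l_{i'})=0\qquad\text{for } i\leq k-j_h,\quad i'\leq k-j_l .$$
If $j_h+j_l<2k$, we can choose such indices with $i+i'=1$. By Lemma~\ref{hess:lem},
\begin{equation}\label{pair:eq}
H_\omega(\xi^h_0,\xi^l_0)\neq0\quad\Longrightarrow\quad j_h+j_l\geq2k .
\end{equation}
The matrix $\big(H_\omega(\xi^h_0,\xi^l_0)\big)$ has rank at least $\varrho$. So it has $\varrho$ nonzero entries lying in distinct rows and distinct columns. Summing \eqref{pair:eq} over these entries gives $2|\mathbf j|\geq2k\varrho$.
\end{proof}

\subsection{The Order of a Flat Output}\label{order:subsec}

\begin{thm}\label{order:thm}
Let $m=2$, $k\geq2$ and $1\leq p\leq k$. Assume that, on an open subset $\cU$ of the jet space of \eqref{sys:eq}:
\begin{itemize}
\item[(i)] there is a form $\omega$ of depth $k$ whose Hessian is invertible;
\item[(ii)] there is a vertical vector field $g$ such that
$$\frac{\partial^2f}{\partial u_h\partial u_l}\in V_1+\spn\{g\}\quad(h,l=1,2),\qquad\delta g\in V_p+\spn\{g\};$$
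\item[(iii)] if $p=1$, then $f=f_0(x)+u_1f_1(x)+u_2f_2(x)+u_1u_2\,g(x)$ for some vector fields $f_0,f_1,f_2$.
\end{itemize}
Then every flat output defined near a point of $\cU$ has order at least
$$\min\Big(k-1,\ \frac n2-1-p\Big).$$
\end{thm}

For the rest of this section, we make these assumptions and fix a flat output $y$. We set $\rho_l=\deg\dd y_l\in\Z$. The order of $y$ is at least $\max(\rho_1,\rho_2)$, so the theorem is a consequence of the following alternative.

\begin{prop}\label{alt:prop}
Either $\max(\rho_1,\rho_2)\geq k-1$, or $\rho_1+\rho_2\geq n-2-2p$.
\end{prop}

Flatness enters the proof only through the fact that $\{\dd x_h,\dd u_l^{(\nu)}\}$ and $\{\dd y_l^{(\nu)}\}$ are two bases of $M$.

\subsubsection{The distributions attached to the flat output}

The element $e_1=D^{-\rho_1}\dd y_1$ has degree $0$. We can thus choose $e_2$ among $\dd u_1,\dd u_2$ so that $(e_1,e_2)$ is a formal input. Then
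\begin{equation}\label{AB:eq}
D^{-\rho_2}\dd y_2=Ae_1+Be_2,\qquad A,B\in\cO,\quad B\neq0 .
\end{equation}
Let $\lambda=-\deg B\geq0$. We write $\xi_i=\xi^1_i$, $\zeta_j=\xi^2_j$ and $Z_{i,j}=[\xi_i,\zeta_j]$. By \eqref{shift:eq},
\begin{equation}\label{pascal:eq}
\delta Z_{i,j}=Z_{i+1,j}+Z_{i,j+1}.
\end{equation}

For $i,j\in\Z$, we define
$$F(i,j)=M\cap\big(\cO D^{-i-1}e_1+\cO D^{-j-1}e_2\big),$$
and we denote by $G(i,j)$ the space of vector fields annihilating $F(i,j)$. Thus $F(i,j)$ is the common kernel of the fields $\xi_{i'}$, $i'\leq i$, and $\zeta_{j'}$, $j'\leq j$. We call these fields the \emph{generators} of $G(i,j)$. They need not be linearly independent. We have
$$G(i+1,j)=G(i,j)+K\xi_{i+1},\qquad G(i,j+1)=G(i,j)+K\zeta_{j+1},$$
$$DF(i+1,j+1)\subset F(i,j),\qquad\delta G(i,j)\subset G(i+1,j+1).$$
The spaces $F(i,i)=M\cap D^{-i-1}L$ do not depend on the formal input. For $i\geq0$ we have $F(i,i)=F_i$ and, by Remark~\ref{standard:rem}, $G(i,i)=G(0,0)+V_i$.

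\begin{lem}\label{grid:lem}
\begin{itemize}
\item[(a)] $F(i,j)$ has finite dimension at least $n-i-j$, with equality if $i,j\leq0$.
\item[(b)] $G(i,i)$ is involutive for $i\leq0$, and $G(i,i+\lambda)$ is involutive for all $i$.
\item[(c)] $\lambda=n+\rho_1+\rho_2$.
\end{itemize}
\end{lem}

\begin{proof}
For $i\leq0$, the exact forms $\dd x_h$ and $\dd u_l^{(\nu)}$, $\nu<-i$, are a basis of $F(i,i)$. So $G(i,i)$ is involutive and $\dim F(i,i)=n-2i$. Raising one index by one lowers the dimension by $0$ or $1$, and (a) follows.

By \eqref{AB:eq}, the elements $D^{-\rho_l}\dd y_l$ form a basis of the $\cO$-module $\cO e_1+\cO D^{-\lambda}e_2$. Hence the exact forms $\dd y_l^{(\nu)}$ with $0\leq\nu<-i-\rho_l$ are a basis of $F(i,i+\lambda)$, which proves (b). For $i$ very negative, counting them and using (a) gives $-2i-\rho_1-\rho_2=n-2i-\lambda$.
\end{proof}

For flat outputs of order $0$, (c) is the relation of \cite{GKS20} between the relative degrees and the number of prolongations.

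We will use the following rule without further mention: \emph{modulo $G(i,j)$, the bracket of two elements of $G(i,j)$ can be expanded $K$-bilinearly on the generators}. Bilinearity follows from \eqref{cartan:eq}. Moreover, for $T$ large, the forms $\dd\eta$, with $\eta$ in a basis of $F(i,j)$, vanish as soon as one argument lies in $G(-T,-T)$. Modulo this last space, an element of any $G(i',j')$ is a finite combination of its generators.

Lemma~\ref{grid:lem}(b) gives
\begin{align}
[\xi_i,\xi_{i'}]&\in G(i,i)&&\text{if } i'\leq i\leq0,\label{b1:eq}\\
[\zeta_j,\zeta_{j'}]&\in G(j-\lambda,j)&&\text{if } j'\leq j,\label{b2:eq}\\
Z_{i,j}&\in G(j-\lambda,j)&&\text{if } j\geq i+\lambda,\label{b3:eq}\\
Z_{i,j}&\in G(i,i)&&\text{if } j\leq i\text{ and }i+j\leq0,\label{b4:eq}
\end{align}
where the case $i>0$ of \eqref{b4:eq} comes from Lemma~\ref{hess:lem} and \eqref{cartan:eq}.

Assumptions (i)--(iii) are used only through the next lemma.

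\begin{lem}\label{Z01:lem}
We have $Z_{0,1}\notin G(k,k)$ and $\delta Z_{0,1}\in G(p,p)+KZ_{0,1}$.
\end{lem}

\begin{proof}
The form $\omega$ annihilates $G(k,k)$. By Lemma~\ref{hess:lem} and \eqref{b2:eq},
\begin{equation}\label{null:eq}
H_\omega(\zeta_0,\zeta_0)=\omega([\zeta_0,\zeta_1])=0 .
\end{equation}
Since $H_\omega$ is invertible, it follows that $\omega(Z_{0,1})=H_\omega(\xi_0,\zeta_0)\neq0$. This proves the first assertion.

We have $\xi_0(x)=0$ and $\zeta_1(x)=f_u\zeta_0(u)$. Hence
$$Z_{0,1}(x)=f_{uu}\big(\xi_0(u),\zeta_0(u)\big)+f_u\,\xi_0\big(\zeta_0(u)\big).$$
By (ii), $Z_{0,1}\in G(1,1)+Kg$. Suppose that $p=1$. Then \eqref{null:eq} and (iii) give $\zeta_0(u_1)\zeta_0(u_2)=0$, and one of these two factors equals $1$ by the choice of $e_2$. So $\zeta_0(u)$ is constant, and $Z_{0,1}\in G(0,0)+Kg$.

In all cases, $Z_{0,1}\equiv cg$ modulo $G(p-1,p-1)$, with $c\neq0$ by the first assertion. Using (ii) again, $\delta Z_{0,1}\in G(p,p)+Kg=G(p,p)+KZ_{0,1}$.
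\end{proof}

\subsubsection{The first obstruction to involutivity}

Call \emph{obstruction} a pair $(i,j)$ such that $i<j<i+\lambda$ and $Z_{i,j}\notin G(i,j)$. Lemma~\ref{Z01:lem} and \eqref{b3:eq} show that $\lambda\geq2$ and that $(0,1)$ is an obstruction.

If $i<j<i+\lambda\leq0$, the subspaces $F(j,j)$ and $F(i,i+\lambda)$ of $F(i,j)$ intersect in $F(j,i+\lambda)$. By Lemma~\ref{grid:lem}(a), their sum is $F(i,j)$. Then $G(i,j)=G(j,j)\cap G(i,i+\lambda)$ is involutive. So every obstruction has $i>-\lambda$.

We can therefore choose an obstruction $(a,b)$ for which $s=a+b$ is minimal and, subject to this, $b$ is maximal. Then
\begin{equation}\label{ab:eq}
s\leq1,\qquad a<b,\qquad\lambda\geq b-a+1 .
\end{equation}
This choice, together with \eqref{b3:eq} and \eqref{b4:eq}, gives
\begin{equation}\label{below:eq}
Z_{i,j}\in G\big(\max(i,j-\lambda),\max(i,j)\big)\quad\text{if } i+j<s\ \text{ or }\ (i,j)=(a-1,b+1).
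\end{equation}
In particular $Z_{a-1,b}\in G(a-1,b)$ and $Z_{a-1,b+1}\in G(a,b+1)$. So $Z_{a,b}=\delta Z_{a-1,b}-Z_{a-1,b+1}$ belongs to $G(a,b+1)$. Since $(a,b)$ is an obstruction,
\begin{equation}\label{kappa:eq}
Z_{a,b}\equiv\kappa\,\zeta_{b+1}\pmod{G(a,b)},\qquad\kappa\neq0,\qquad\zeta_{b+1}\notin G(a,b).
\end{equation}
As $k\geq2$, we have $Z_{0,1}\notin G(0,2)$. Hence $(a,b)\neq(0,1)$, and \eqref{ab:eq} forces $a\leq-1$.

The next two lemmas compute the brackets $Z_{i,j}$ for $s\leq i+j\leq s+2$.

\begin{lem}\label{jacobi:lem}
We have $Z_{a,b+1}\in G(a+1,b+1)$ and $Z_{a,b+2}\in G(a+2,b+2)$.
\end{lem}

\begin{proof}
Let $E=G(a+1,b+1)$ and $E'=G(a+2,b+2)$. By \eqref{below:eq}, $Z_{a,b-1}\in G(a,b-1)$. Hence, by \eqref{pascal:eq} and \eqref{kappa:eq},
\begin{equation}\label{next:eq}
Z_{a+1,b-1}\equiv-\kappa\,\zeta_{b+1}\pmod{G(a+1,b)}.
\end{equation}
Consider the brackets of two generators of $E$. Those of type $[\xi,\xi]$ lie in $E$ by \eqref{b1:eq}, because $a+1\leq0$. Those of type $[\zeta,\zeta]$ lie in $E$ by \eqref{b2:eq}, because $b+1-\lambda\leq a$. The $Z_{i,j}$ with $i+j\leq s$ lie in $E$ by \eqref{below:eq}, \eqref{kappa:eq} and \eqref{next:eq}. Only $Z_{a,b+1}$, $Z_{a+1,b}$ and $Z_{a+1,b+1}$ remain.

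We use the Jacobi identity
\begin{equation}\label{jacobi:eq}
[\xi_a,Z_{a+1,j}]=\big[[\xi_a,\xi_{a+1}],\zeta_j\big]+[\xi_{a+1},Z_{a,j}].
\end{equation}
Take $j=b-1$. The right-hand side lies in $[E,\zeta_{b-1}]+[\xi_{a+1},G(a,b-1)]\subset E$. By \eqref{next:eq}, the left-hand side is congruent to $-\kappa Z_{a,b+1}$ modulo $E$. So $Z_{a,b+1}\in E$.

It follows that $Z_{a+1,b}=\delta Z_{a,b}-Z_{a,b+1}\equiv\kappa\,\zeta_{b+2}$ modulo $E$. Thus $Z_{a+1,b+1}$ is the only bracket of two generators of $E$ that may lie outside $E'$. Taking $j=b$ in \eqref{jacobi:eq}, we get
$$\kappa Z_{a,b+2}\equiv\kappa Z_{a+1,b+1}\pmod{E'}.$$
On the other hand, $Z_{a,b+2}+Z_{a+1,b+1}=\delta Z_{a,b+1}\in E'$. Hence $2Z_{a,b+2}\in E'$.
\end{proof}

\begin{lem}\label{binom:lem}
For $\ell\in\{0,1,2\}$ and $0\leq t\leq b-a$,
$$Z_{a+t,\,b-t+\ell}\equiv(-1)^{t-\ell}\binom t\ell\kappa\,\zeta_{b+\ell+1}\pmod{G\big(a+\max(t,\ell),\,b+\ell\big)}.$$
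\end{lem}

\begin{proof}
Write $W_t^\ell=Z_{a+t,b-t+\ell}$. The case $t=0$ is \eqref{kappa:eq} and Lemma~\ref{jacobi:lem}. For $0\leq t<b-a$, \eqref{below:eq} gives $W_t^{-1}\in G(a+t,b-1)$, and \eqref{pascal:eq} gives
$$W_{t+1}^\ell=\delta W_t^{\ell-1}-W_t^\ell .$$
The operator $\delta$ maps $G(a+\max(t,\ell-1),b+\ell-1)$ into $G(a+\max(t+1,\ell),b+\ell)$, and $\delta(\kappa\zeta_{b+\ell})=\kappa\zeta_{b+\ell+1}-\dot\kappa\zeta_{b+\ell}$. The lemma follows by induction on $t$, using Pascal's rule.
\end{proof}

The binomial coefficient is nonzero as soon as $t\geq\ell$. This severely restricts the linear relations among the generators.

\begin{lem}\label{dep:lem}
Let $\ell\in\{1,2\}$ and $\ell\leq t\leq b-a$. Assume that $\zeta_{b+\ell}$ belongs to $G(a+t,b+\ell-1)$ but not to $G(a+t-1,b+\ell-1)$. Then
$$n\leq(a+t)+(b+\ell-1).$$
\end{lem}

\begin{proof}
Let $E=G(a+t,b+\ell-1)=G(a+t,b+\ell)$. By assumption,
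\begin{equation}\label{rel:eq}
\zeta_{b+\ell}=c\,\xi_{a+t}+X,\qquad c\neq0,\quad X\in G(a+t-1,b+\ell-1).
\end{equation}
We take the bracket of this relation with $\zeta_j$, where $j=b-t+\ell\leq b$, and compute modulo $E$.

The brackets $[\zeta_{j'},\zeta_j]$ with $j'\leq b+\ell$ lie in $E$ by \eqref{b2:eq}, since $b+\ell-\lambda<a+t$. Consider $Z_{i,j}$ with $i<a+t$. If $i+j<s$, it lies in $E$ by \eqref{below:eq}. Otherwise it equals $Z_{a+t',b-t'+\ell'}$ with $0\leq t'<t$ and $0\leq\ell'<\ell$, and it lies in $E$ by Lemma~\ref{binom:lem}. We are left with $cZ_{a+t,j}\in E$. By Lemma~\ref{binom:lem} and $\binom t\ell\neq0$, this means that $\zeta_{b+\ell+1}\in E$.

Now apply $\delta$ to \eqref{rel:eq}. Since $\delta X\in E$, we obtain $\xi_{a+t+1}\in E$. Therefore $G(a+t+1,b+\ell)=E$, that is,
$$F(a+t+1,b+\ell)=F(a+t,b+\ell-1).$$
The operator $D$ maps the first of these spaces into the second. By \eqref{notorsion:eq} they are zero, and Lemma~\ref{grid:lem}(a) concludes the proof.
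\end{proof}

\subsubsection{Proof of Proposition~\ref{alt:prop}}

By Lemma~\ref{grid:lem}(c), the second possibility in the proposition is equivalent to $\lambda\geq2(n-1-p)$.

\paragraph{First Case: $s\leq0$.}
Let $i=\lceil s/2\rceil$, so that $a<i\leq\min(0,b)$ and $s-i\leq i$. By \eqref{b4:eq}, $Z_{i,s-i}\in G(i,i)\subset G(i,b)$. Lemma~\ref{binom:lem} with $\ell=0$ then gives $\zeta_{b+1}\in G(i,b)$, whereas $\zeta_{b+1}\notin G(a,b)$ by \eqref{kappa:eq}. So Lemma~\ref{dep:lem} applies with $\ell=1$ and some $t\leq i-a$, and $n\leq i+b\leq b$. Since $a\leq-b$, \eqref{ab:eq} gives $\lambda\geq2b+1\geq2n+1$. The second possibility holds.

\paragraph{Second Case: $s=1$.}
Here $a=1-b$, and $\lambda\geq2b$ by \eqref{ab:eq}. Lemma~\ref{binom:lem} with $\ell=0$ and $t=-a$ reads
\begin{equation}\label{end:eq}
Z_{0,1}\equiv\pm\kappa\,\zeta_{b+1}\pmod{G(0,b)}.
\end{equation}
Thus $Z_{0,1}\in G(0,b+1)$. As $Z_{0,1}\notin G(k,k)$, we have $b\geq k\geq p$. Applying $\delta$ to \eqref{end:eq} and using Lemma~\ref{Z01:lem}, we get $\zeta_{b+2}\in G(p,b+1)$. Let $t$ be the least integer $t\geq1$ such that
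$$\zeta_{b+2}\in G(a+t,b+1).$$
It satisfies $a+t\leq p\leq b$.

If $t\geq2$, Lemma~\ref{dep:lem} with $\ell=2$ gives $n\leq p+b+1$. Then $\lambda\geq2b\geq2(n-1-p)$, and the second possibility holds.

Suppose finally that $t=1$. We claim that $\max(\rho_1,\rho_2)\geq b-1$, which gives the first possibility. If not, $\rho_1,\rho_2\leq b-2=-a-1$. The integer $\nu=\lambda-\rho_2-b-2$ is then nonnegative. By \eqref{AB:eq},
$$\dd y_2^{(\nu)}=D^{\nu+\rho_2}A\,e_1+D^{\nu+\rho_2}B\,e_2,$$
and the coefficient of $e_2$ has degree exactly $-b-2$. For $i\leq a+1$ we have $-i-\rho_1\geq0$, so $D^{-i}e_1=\dd y_1^{(-i-\rho_1)}$ belongs to $M$. Remove the finitely many terms of this kind from the expansion of $\dd y_2^{(\nu)}$. The result is a form $\eta\in F(a+1,b+1)$ with $\eta(\zeta_{b+2})\neq0$. This contradicts $t=1$.

Proposition~\ref{alt:prop} and Theorem~\ref{order:thm} are proven. \qed

\section{Examples}\label{ex:sec}

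\subsection{Two Chains with an Arbitrary Coupling}\label{coupling:subsec}

Let $1\leq\alpha_1\leq\alpha_2$. We consider
\begin{equation}\label{coupling:eq}
x_1^{(\alpha_1)}=u_1,\qquad x_2^{(\alpha_2)}=u_2,\qquad\dot x_3=\gamma(x,u).
\end{equation}
The state $x$ consists of $x_3$ and of the $x_l^{(\nu)}$ with $l=1,2$ and $\nu<\alpha_l$. Its dimension is $n=\alpha_1+\alpha_2+1$.

\begin{cor}\label{coupling:cor}
Assume that $\gamma$ is smooth and that $\partial^2\gamma/\partial u^2$ is invertible. Then every regular linearizing feedback of \eqref{coupling:eq} has dimension at least $2\alpha_1$, and every flat output has order at least $\alpha_1-2$. If moreover $\gamma$ is affine in each input separately, every flat output has order at least $\alpha_1-1$.
\end{cor}

\begin{proof}
The operator $\delta$ maps multiples of $\partial/\partial x_3$ to multiples of $\partial/\partial x_3$. By induction, there are smooth functions $c_{l,i}$ such that
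$$\delta^i\frac{\partial}{\partial u_l}=\frac{\partial}{\partial x_l^{(\alpha_l-i)}}+c_{l,i}\frac{\partial}{\partial x_3},\qquad1\leq i\leq\alpha_l .$$
Hence the form
$$\omega=\dd x_3-\sum_{l=1}^2\sum_{i=1}^{\alpha_1}c_{l,i}\,\dd x_l^{(\alpha_l-i)}$$
has depth $k=\alpha_1$, and $H_\omega=\partial^2\gamma/\partial u^2$. Theorem~\ref{dim:thm} gives the first assertion.

The assertions on the order are void if $\alpha_1=1$, so let $\alpha_1\geq2$. Theorem~\ref{order:thm} applies with $p=2$ and $g=\partial/\partial x_3$. Since $n\geq2\alpha_1+1$, the order is at least $\alpha_1-\frac52$. If $\gamma$ is affine in each input, the theorem applies with $p=1$ and $g=\gamma_{u_1u_2}\,\partial/\partial x_3$, and the order is at least $\alpha_1-\frac32$. The order is an integer, so both bounds can be rounded up.
\end{proof}

\subsection{The System of Martin, Murray and Rouchon}

\begin{thm}\label{mmr:thm}
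Consider system \eqref{mmr:eq} with $1\leq\alpha_1\leq\alpha_2$.
\begin{itemize}
\item[(i)] Near any point, every smooth flat output has order at least $\alpha_1-1$, and every regular linearizing feedback has dimension at least $2\alpha_1$.
\item[(ii)] Near any point where $u_2^{(\alpha_1)}\neq0$, the pure prolongation of order $(0,2\alpha_1)$ is linearizing, with the flat output \eqref{mmr-out:eq} of order $\alpha_1-1$. It thus attains both bounds.
\item[(iii)] Let $\alpha_1\geq2$. Near each point of a dense open subset of its domain, a regular linearizing feedback of dimension $2\alpha_1$ coincides with this pure prolongation, up to a change of the coordinates $(x,z)$ preserving $x$, an invertible static feedback and, if $\alpha_1=\alpha_2$, the exchange of the two chains.
\end{itemize}
\end{thm}

\begin{proof}
Assertion (i) is Corollary~\ref{coupling:cor} with $\gamma=u_1u_2$.

(ii) The derivative of the sum in \eqref{mmr-out:eq} telescopes, and $\dot y_2=(-1)^{\alpha_1}x_1u_2^{(\alpha_1)}$. In the prolonged system, whose inputs are $v_1=u_1$ and $v_2=u_2^{(2\alpha_1)}$, the functions $y_2,\ldots,y_2^{(\alpha_1)}$ depend only on the state. The coefficient of $v_1$ in $y_2^{(\alpha_1+1)}$ is $\pm u_2^{(\alpha_1)}$, and $y_1^{(\alpha_2+2\alpha_1)}=v_2$. So the decoupling matrix is invertible, and the relative degrees add up to the dimension $n+2\alpha_1$ of the state. This proves (ii).

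(iii) We use the notation of the proof of Theorem~\ref{dim:thm}. Here $2\alpha_1\leq|\mathbf j|\leq q=2\alpha_1$, so the kernel of \eqref{onto:eq} has dimension $n$. In other words, $M\cap D^{-1}L=\spn\{\dd x\}$. It follows that the $\dd x_h$ and the $\dd u_l^{(\nu)}$ form a basis of $M$. Section~\ref{order:subsec} therefore applies, with $k=\alpha_1$ and $p=1$, to the output $y$ of \eqref{brun:eq}. We number its components so that $\rho_1\leq\rho_2$.

By \eqref{AB:eq}, the coefficient of $\dd y_2$ in $e_2$ has degree $\lambda-\rho_2=n+\rho_1$. Since $e_2\in\tL$, \eqref{Ltilde:eq} gives $r_2\geq n+\rho_1$. Exchanging $y_1$ and $y_2$ gives $r_1\geq n+\rho_2$. As $r_1+r_2=n+2\alpha_1$ and $n>\alpha_1+2$,
$$\rho_1+\rho_2\leq2\alpha_1-n<n-4 .$$
Proposition~\ref{alt:prop} then yields $\rho_2\geq\alpha_1-1$. Hence
$$\rho_1\leq-\alpha_2,\qquad r_1\geq\alpha_2+2\alpha_1 .$$

In particular $\dd y_1\in F_1$. This form is closed, so its Hessian vanishes by Lemma~\ref{hess:lem}, which means that it has no term in $\dd x_3$. It is thus a combination of the forms $\dd x_l^{(\nu)}=D^{\nu-\alpha_l}\dd u_l$, $l=1,2$, and its degree is at most $-\alpha_2$. So $\dd y_1=c_1\dd x_1+c_2\dd x_2$, with $c_1=0$ if $\alpha_1<\alpha_2$. If $\alpha_1=\alpha_2$, then $e_1\equiv c_1\dd u_1+c_2\dd u_2$ modulo $D^{-1}L$, whence $c_1\zeta_0(u_1)+c_2\zeta_0(u_2)=0$. By \eqref{null:eq}, exactly one of the $\zeta_0(u_l)$ vanishes, so $c_1c_2=0$. After exchanging the chains if necessary, we have $\dd y_1=c_2\,\dd x_2$ in all cases.

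By \eqref{Ltilde:eq} and the bound on $r_1$, the form $\dd u_2^{(2\alpha_1)}=D^{\alpha_2+2\alpha_1}\dd x_2$ lies in $\tL$. By \eqref{state:eq}, the $n+2\alpha_1$ independent forms $\dd x,\dd u_2,\ldots,\dd u_2^{(2\alpha_1-1)}$ lie in $\spn\{\dd x,\dd z\}$, of which they are therefore a basis. Together with $\dd u_1$ and $\dd u_2^{(2\alpha_1)}$, they are a basis of $\spn\{\dd x,\dd z,\dd v\}$. This gives the change of coordinates and the static feedback near each point of a member of $\mathfrak F$. The cylinder fixed in Section~\ref{field:subsec} was arbitrary, so such points are dense.
\end{proof}

\begin{rem}
For chains of lengths $2$ and $3$, the four integrators and the order $1$ found in \cite[Section 5.1]{L} are thus optimal among all regular feedbacks and all flat outputs. For $\alpha_1=\alpha_2=r+1$, we get a two-input system with $2r+3$ states whose least order is exactly $r$, as was expected to exist in \cite[Section IV]{GKS22}.
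\end{rem}

\subsection{An Example with Any Even Number of Inputs}

Let $m=2\mu$, $k\geq1$, and consider
$$x_l^{(k)}=u_l\quad(l=1,\ldots,m),\qquad\dot x_0=\sum_{h=1}^{\mu}u_{2h-1}u_{2h},$$
with $n=km+1$ states. The construction of Section~\ref{coupling:subsec} gives a form of depth $k$ whose Hessian has rank $m$. By Theorem~\ref{dim:thm}, every regular linearizing feedback has dimension at least $km$.

Prolong each input of even index $2k$ times. This pure prolongation has dimension $km$. Set $y_l=x_l$ for $l\geq2$ and
$$y_1=x_0+\sum_{h=1}^{\mu}\sum_{i=1}^k(-1)^ix_{2h-1}^{(k-i)}u_{2h}^{(i-1)},\qquad\text{so that}\quad\dot y_1=(-1)^k\sum_{h=1}^{\mu}x_{2h-1}u_{2h}^{(k)} .$$
The relative degree is $k+1$ for $y_1$, $k$ for the other odd indices, and $3k$ for the even indices. These numbers add up to $n+km$, and the decoupling matrix is invertible where $u_2^{(k)}\neq0$. At such points the pure prolongation is linearizing and has the least possible dimension. So Theorem~\ref{dim:thm} is sharp for every $k$ and every even $\varrho$.

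\section{Concluding Remarks}

We have proven the conjecture of Martin, Murray and Rouchon on the least order of the flat outputs of \eqref{mmr:eq}, and we have determined the least dimension of a regular linearizing feedback for this system. Both minima are reached by a pure prolongation. The proofs show that bracket conditions of the kind used to test pure prolongations also constrain arbitrary linearizations, once they are written for formal inputs.

Both estimates need a nonzero Hessian, so they do not apply directly to control-affine systems. The bound on the order is also limited to two inputs, since it relies on a family of distributions with two indices. We do not know how to extend it to three inputs or more.

\end{document}
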